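# Large sample cost of exact subsampling in non-identifiable and singular Bayesian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise deterministic samplers can target a posterior exactly while reading one observation at a time. Their cost for a large sample size $n$ is understood when the posterior is asymptotically Gaussian. We analyse models in which it is not, such as matrix factorizations, latent class models and neural networks. When the posterior concentrates on a connected smooth ridge, an essentially independent sample costs at least order $n^{3/2}$ single-observation evaluations for the canonical Zig-Zag and Bouncy Particle samplers. Under a mild condition on the scores it costs at least order $n^2$ for subsampled Zig-Zag, with or without control variates. We prove that a subsampled velocity-jump process, which uses no control variate and no knowledge of the ridge, costs $O(n)$. We then allow arbitrary real-analytic singularities. After $O(n\log^3 n)$ evaluations, the stationary process retains only $O(\log\log n)$ nats of information about its starting point, at any polynomial precision. Hence a polylogarithmic number of stored posterior draws suffices to generate further approximate draws at cost $O(n\log^3 n)$ each. The proof combines entropy dissipation with Lipschitz stratification.

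## 1. Introduction

The Zig-Zag sampler [7] and the Bouncy Particle Sampler (BPS) [9] remain exact when the gradient of the log-likelihood is estimated from a single observation. The price is extra randomness in the velocity, which slows the process down. Agrawal, Bierkens and Roberts [1] quantified this trade-off in fixed dimension as $n\to\infty$. In stationarity, an essentially independent sample costs $O(n)$ for canonical Zig-Zag, $O(n)$ with plain subsampling (ZZ-SS), and $O(1)$ with control variates (ZZ-CV).

That analysis rests on the Bernstein–von Mises theorem. As the discussion in [1] explains, the reason to run MCMC on a large data set is that the Gaussian approximation may fail. It is therefore important to know what exact subsampling costs when it does fail.

A common cause of failure is lack of identifiability. In factor models, mixtures and neural networks, the Kullback–Leibler (KL) divergence is minimized on a set $\mathcal M$ of positive dimension. This set is typically curved and often has singular points [24]. The posterior is then far from Gaussian for every large $n$.

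Earlier work treats smooth $\mathcal M$. For flat ridges of width $\epsilon$, random walk Metropolis is analysed in [6]. For Gaussian ridges, [8] finds that canonical BPS needs order $\epsilon^{-1}$ events and Zig-Zag generically needs order $\epsilon^{-2}$. With $\epsilon=n^{-1/2}$ and full gradients, these are costs $n^{3/2}$ and $n^2$. Langevin dynamics near a manifold of minimizers is studied in [18]. Riemannian and constrained methods [4, 14] follow a ridge by computing its geometry. Even granting isoperimetric constants of order one, the recent bounds of [10] give costs $n^2$ for plain stochastic gradients and $n^{3/2}$ for finite sums, up to logarithms. For singular models, Hitchcock and Hoogland [16] identify the lack of guarantees for stochastic gradient samplers as an open problem. We know of no earlier large sample mixing bound for such samplers that covers arbitrary analytic singularities.

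### 1.1. Contributions and overview of the results

We study the Gaussian velocity-jump process of Monmarché, Rousset and Zitt [19], with one factor per observation and a particular choice of their step parameter. We call it VJ-SS. The algorithm is theirs, and our contribution is its large sample analysis. The unit of cost is one evaluation of the score of one observation.

For a connected smooth ridge, our results are summarized in Table 1. They reverse the picture for regular models. Control variates no longer help Zig-Zag, while plain subsampling in VJ-SS gains a factor of at least $n^{1/2}$ over the canonical samplers.

**Table 1.** Cost of an essentially independent sample in stationarity on a smooth ridge.

| Algorithm | process time | events/time | effort/event | total effort |
|---|---|---|---|---|
| canonical ZZ, BPS (Thm. 3.3) | $\gtrsim 1$ | $\gtrsim n^{1/2}$ | $n$ | $\gtrsim n^{3/2}$ |
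| ZZ-SS, ZZ-CV (Thm. 3.3) | $\gtrsim n$ | $\gtrsim n$ | $1$ | $\gtrsim n^{2}$ |
| VJ-SS (Thm. 3.2) | $O(1)$ | $O(n)$ | $1$ | $O(n)$ |

The explanation starts from the damping matrix in the diffusion limit of [1]. Subsampling acts as friction on the velocity. For Zig-Zag this friction is diagonal, with entries of order $n$, so it also obstructs motion along $\mathcal M$. For VJ-SS it is essentially the empirical Fisher information. In an identified direction the friction is of order $n$, and the process diffuses across the posterior width $n^{-1/2}$ in unit time. Along $\mathcal M$ the friction is bounded, and the process moves at unit speed. That gradient noise carries the Fisher information is well known [2]. Here this matrix is never formed or inverted.

Our main result, Theorem 4.1, removes every smoothness and connectivity assumption on $\mathcal M$. The posterior may then have several modes, so a single run need not forget its starting point. We prove that after process time $\log^3 n$, the mutual information between the initial and final positions is $O(\log\log n)$. The exponent $3$ does not depend on the dimension or on the singularities. Corollary 4.2 turns this into a total variation guarantee for sampling from a few stored starting points.

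Section 2 introduces the models and the sampler. Sections 3 and 4 treat smooth ridges and arbitrary singularities. Section 5 gives examples and Section 6 discusses limitations. The proofs are in the appendices.

## 2. A subsampled velocity-jump process for singular models

### 2.1. The model

The parameter space is $\Theta=[-1,1]^d$, with $d$ fixed. The observations $Y_1,Y_2,\dots$ are i.i.d., and $\mathbb P,\mathbb E$ refer to their law. Let $\ell(x,y)=-\log f(y;x)$ and $\ell_j=\ell(\cdot,Y_j)$. Let $\ell_0\in C^1(\Theta)$ be the negative log prior density. The posterior and the negative scores are
$$\pi(dx)\propto e^{-U(x)}dx,\qquad U=\sum_{j=0}^n\ell_j,\qquad S_j=\nabla\ell_j .$$

**Assumption 2.1** (*Analytic model*). There is an $\mathbb R^k$-valued map $\Phi$, real-analytic near $\Theta$, whose zero set $\mathcal M=\{x\in\Theta:\Phi(x)=0\}$ is neither empty nor all of $\Theta$, and the following hold.

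(i) $\ell(x,y)=\ell_*(y)+\Phi(x)\cdot a(x,y)$, where $\bar a(y):=\|a(\cdot,y)\|_{C^{d+2}(\Theta)}$ satisfies $\mathbb E\,\bar a(Y_1)^3<\infty$.

(ii) The excess KL divergence $K(x):=\Phi(x)\cdot\mathbb E\,a(x,Y_1)$ equals $\Phi^\top H\Phi$ for a matrix function $H\in C^1(\Theta)$, and $K\ge c_0|\Phi|^2$ for some $c_0>0$.

No rank condition is imposed on $D\Phi$. The map $\Phi$ is used only in the analysis. Section 5 verifies the assumption for standard models.

### 2.2. The sampler

Let $\gamma$ and $\gamma_1$ be the standard Gaussian laws on $\mathbb R^d$ and $\mathbb R$. The process VJ-SS has state $(X_t,V_t)\in\Theta\times\mathbb R^d$. Between jumps it moves in straight lines and reflects specularly at the faces of $\Theta$. At rate one the velocity is redrawn from $\gamma$. In addition, for each $j=0,\dots,n$, the velocity makes the jump
$$v\ \longmapsto\ v-2\,\frac{S_j(x)\cdot v+\xi}{1+|S_j(x)|^2}\,S_j(x)\qquad\text{at rate }\ (S_j(x)\cdot v+\xi)_+\,\gamma_1(d\xi).\tag{2.1}$$
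Thus $(v,\xi)$ is reflected in the hyperplane orthogonal to $(S_j(x),1)$, and $\xi$ is then discarded. This is the factorized process of [19, Section 3.3] with step parameters $|S_j|$.

**Proposition 2.1.** *VJ-SS is non-explosive and leaves $\mu=\pi\otimes\gamma$ invariant.*

*Proof.* See Appendix B.

As for ZZ-SS, simulation requires known bounds $\bar S_j\ge\sup_\Theta|S_j|$. Propose pairs $(j,\xi)$ at rate $(\bar S_j|v|+\xi_+)\gamma_1(d\xi)$ and thin them to the rate (2.1). Each proposal evaluates one score. In stationarity, the mean number of proposals per unit time is at most $\sum_j(1+\sqrt d\,\bar S_j)$. We suppose that $\sum_j\bar S_j=O_{\mathbb P}(n)$, which holds for bounds proportional to $\bar a(Y_j)$. One unit of process time then costs $O_{\mathbb P}(n)$, including rejected proposals.

### 2.3. Notation and measures of mixing

Given the data, $\mathbf P$ and $\mathbf E$ refer to the stationary process. Let $\tau$ be an independent exponential time with mean $T$, and put $R_Tf(x)=\mathbf E[f(X_\tau)\mid X_0=x]$. We use three measures of mixing, for VJ-SS and for the other samplers.

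The first is
$$\Delta_n(T)=\sup_{0\le f\le1}\|R_Tf-\pi(f)\|_{L^2(\pi)},$$
where the supremum is over measurable functions. It bounds the covariance of the indicators of $\{X_0\in D\}$ and $\{X_\tau\in D'\}$ for all sets $D,D'$. We call $X_\tau$ an essentially independent sample when $\Delta_n(T)$ is small.

For the other two, fix any $A\ge1$. Let $[x]$ be the cell containing $x$ in the cubic grid of side $\rho_0=n^{-A}$. Let $\mathsf p$ be the law of $[X_0]$, which is the posterior at precision $\rho_0$. Let $\mathsf p_T(\cdot\mid b)$ be the law of $[X_\tau]$ given $[X_0]=b$. The mutual information between $[X_0]$ and $[X_\tau]$ is
$$I_n(T)=\sum_b\mathsf p(b)\,\mathrm{KL}\big(\mathsf p_T(\cdot\mid b)\,\|\,\mathsf p\big).$$
For independent *seeds* $b_1,\dots,b_N\sim\mathsf p$, put
$$e_n(N,T)=\mathbf E\,\Big\|\frac1N\sum_{i=1}^N\mathsf p_T(\cdot\mid b_i)-\mathsf p\Big\|_{\rm TV}.$$
This is the mean error of a procedure that fixes the seeds once, and produces each new draw by running the process from a uniformly chosen seed.

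A vector field on $\Theta$ is *tangent* if its normal component vanishes on every face. We write $\operatorname{div}_\pi\psi=\operatorname{div}\psi-\nabla U\cdot\psi$.

## 3. Posteriors concentrating on a smooth ridge

### 3.1. Subsampling as Fisher friction

Every Lipschitz tangent field satisfies $\int\operatorname{div}_\pi\psi\,d\pi=0$. The next result shows that this remains approximately true after conditioning on the outcome of a run. It is non-asymptotic and holds for arbitrary $\ell_j\in C^1(\Theta)$.

**Proposition 3.1.** *Consider VJ-SS, and let $T\ge1$ and $J\ge2$. Let $f_1,\dots,f_J\ge0$ be measurable functions on $\Theta$ with sum one. For any Lipschitz tangent fields $\psi_1,\dots,\psi_J$,*
$$\Big|\sum_{b}\int R_Tf_b\,\operatorname{div}_\pi\psi_b\,d\pi\Big|^2\le\frac{C_d\log J}{T}\int\Big[\max_b|\nabla\psi_b|^2+\max_b|\psi_b|^2+\sum_{j=0}^n(1+|S_j|)\max_b(S_j\cdot\psi_b)^2\Big]d\pi .$$

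*Proof.* See Appendix B.

Subsampling enters only through the last term, a weighted empirical Fisher information. A direction in which no individual likelihood changes incurs no penalty.

### 3.2. Cost of the velocity-jump process

**Assumption 3.1** (*Smooth ridge*). The zero set of $\Phi$ in a neighbourhood of $\Theta$ is a submanifold of dimension $p<d$, along which $D\Phi$ has rank $d-p$. The set $\mathcal M^\circ=\mathcal M\cap\operatorname{int}\Theta$ is nonempty and connected, and $\mathcal M\cap\partial\Theta$ has zero $p$-dimensional volume.

Regular models correspond to $p=0$.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 3.1 hold. For every $\varepsilon>0$ there is $T<\infty$, independent of $n$, such that VJ-SS satisfies*
$$\mathbb P\big(\Delta_n(T)\le\varepsilon\big)\ge1-\varepsilon\qquad\text{for all large }n .$$

*Proof.* See Appendix C.

### 3.3. Comparison with Zig-Zag and the canonical samplers

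The Zig-Zag process has velocities in $\{-1,1\}^d$, and we let it reflect at the faces of $\Theta$. With subsamples of size one, it flips $v_i$ at rate
$$\lambda_i(x,v)=\sum_{j=0}^n\big(v_i(S_j(x)-\zeta_j)_i\big)_+,\qquad\text{where }\ \sum_{j=0}^n\zeta_j=0 .\tag{3.1}$$
The vectors $\zeta_j$ may depend on the data in any way, but not on $x$. ZZ-SS has $\zeta_j=0$. ZZ-CV with reference point $x^*$ has $\zeta_j=S_j(x^*)-\nabla U(x^*)/(n+1)$.

We use the following condition. There are points $x^0,\dots,x^d\in\mathcal M^\circ$ such that
$$\mathbb E\,\big|\partial_i\ell(x^r,Y_1)-\partial_i\ell(x^s,Y_1)\big|>0\qquad\text{for all } i\text{ and all } r\ne s .\tag{3.2}$$
It says that every coordinate of the score varies along the ridge; see Example 5.3.

**Theorem 3.3.** *Suppose Assumptions 2.1 and 3.1 hold with $p\ge1$. For every $\varepsilon>0$ there are $c,C>0$ such that, for all large $n$, the following hold with $\mathbb P$-probability at least $1-\varepsilon$.*

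*(i) Canonical Zig-Zag and canonical BPS have on average at least $c\sqrt n$ gradient-driven events per unit time. They satisfy $\Delta_n(T)\ge c$ for $T\le c$, and*
$$e_n(N,T)\ge c-CN(T+n^{-1})^p .$$

*(ii) Under (3.2), every process of the form (3.1) has on average at least $cn$ events per unit time. It satisfies $\Delta_n(T)\ge c$ for $T\le cn$, and*
$$e_n(N,T)\ge c-CN\big((T+1)/n\big)^{p/2}.$$

*Proof.* See Appendix D.

## 4. Arbitrary singularities

We now drop Assumption 3.1. The posterior may involve many length scales, and the Fisher information may change rank along $\mathcal M$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds. For every $A\ge1$ and $\varepsilon>0$ there is $C<\infty$ such that, for all large $n$, with $\mathbb P$-probability at least $1-\varepsilon$, VJ-SS satisfies*
$$I_n(T)\le C\log\log n\qquad\text{for all }T\ge\log^3n .$$

*Proof.* See Appendix E.

**Corollary 4.2.** *Suppose Assumption 2.1 holds. For every $A\ge1$ and $\varepsilon>0$ there is $B<\infty$ such that VJ-SS satisfies*
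$$\mathbb P\Big(e_n\big(\lceil\log^Bn\rceil,\ \log^3n\big)\le\varepsilon\Big)\ge1-\varepsilon\qquad\text{for all large }n .$$

*Proof.* See Appendix E.

Given the seeds, the draws are independent. Each costs $O_{\mathbb P}(n\log^3n)$ on average. Since $|\nabla U|=O_{\mathbb P}(n)$, starting uniformly in the seed cell adds an error of only $O_{\mathbb P}(n^{1-A})$. By Theorem 3.3, the other samplers need $n^{3/2-o(1)}$ or $n^{2-o(1)}$ evaluations per draw with this many seeds, even on a smooth ridge.

**Remark 4.3** (*Role of the seeds*). More than one seed is needed in general. For the model $N(x^2,1)$ with true mean $1/4$, the sign of $X_t$ is preserved for a time exponential in $n$. Corollary 4.2 says that polylogarithmically many seeds overcome all obstructions of this kind, in every analytic model.

**Remark 4.4** (*Idea of the proof*). Proposition 3.1 is effective for Lipschitz fields with $|D\Phi\,\psi|\lesssim|\Phi|$. A Lipschitz stratification supplies lengths $r_1(x)\ge\dots\ge r_d(x)$ such that, below the scale $r_i(x)$, these fields move $x$ in $i$ independent directions. The conditional law of $X_0$ given $[X_\tau]$ is then almost flat in those directions. Integrating over scales shows that its entropy is at least about $\mathbf E\log\prod_i r_i(X_0)$. A covering argument shows that the unconditional entropy is at most about the same quantity. The geometry of the singularities therefore cancels in the mutual information.

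## 5. Examples

**Example 5.1** (*Overparameterized regular families*). Let $f(y;x)=g(y;\theta(x))$, where $\theta$ is analytic and maps $\Theta$ into a compact convex set $D$. Suppose that $-\log g(y;\cdot)$ is smooth near $D$, and that its derivatives of orders $1$ to $d+3$ have an envelope with finite third moment. Suppose the expected loss has a unique minimizer $\theta_0$ over $D$, which lies in $\theta(\Theta)$ and is a critical point with positive definite Hessian. Taylor's formula gives Assumption 2.1 with
$$\Phi=\theta-\theta_0,\qquad a(x,y)=-\int_0^1\nabla_\theta\log g\big(y;\theta_0+t\Phi(x)\big)\,dt .$$
The model may be misspecified. This covers reduced-rank regression, deep linear networks, and matrix and tensor factorizations, whatever the true rank. It also covers factor analysis and latent class models with variances and cell probabilities bounded below.

**Example 5.2** (*Analytic regression*). Let $Y=(W,g(x_0,W)+\epsilon)$ with $x_0\in\Theta$ and independent standard Gaussian noise $\epsilon$. The model replaces $x_0$ by $x$. Suppose $W$ has a density on $[-1,1]^q$ and $g$ is analytic near $\Theta\times[-1,1]^q$. This includes tanh networks of any architecture. Put $G(x,w)=g(x,w)-g(x_0,w)$ and suppose $G\not\equiv0$.

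The ring of functions analytic near $\Theta$ is Noetherian [13]. So the ideal generated by the functions $x\mapsto\mathbb E[G(x,W)\chi(W)]$, with $\chi$ bounded, is generated by finitely many of them, $\Phi_1,\dots,\Phi_k$. By Cauchy–Schwarz, $|\Phi|^2\le C\,\mathbb E\,G(\cdot,W)^2$.

Fix $x$, and take a finite linear combination of derivatives at $x$ that annihilates all multiples of the $\Phi_i$. It annihilates $G(\cdot,W)$ almost surely. By analyticity it annihilates $G(\cdot,w)$ and all its $w$-derivatives, for every $w$. Hence at each point $(x,w)$, the function $G$ lies in the ideal of the $\Phi_i$ up to terms of arbitrarily high order. Krull's intersection theorem and a partition of unity give $G=\Phi\cdot b$ with $b$ smooth. Assumption 2.1 holds with $a=b\,(G/2-\epsilon)$ and $H=\frac12\mathbb E\,bb^\top$.

**Example 5.3** (*A sphere*). Take $d\ge2$, the model $N(|x|^2,1)$ and true mean $1/2$. Then $\mathcal M$ is a sphere and Assumption 3.1 holds with $p=d-1$. On $\mathcal M$ we have $\partial_i\ell=x_i(1-2y)$. Condition (3.2) holds for any $d+1$ points of the sphere that differ pairwise in every coordinate. All rows of Table 1 apply.

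## 6. Discussion

In non-identifiable models, the cost of exact subsampling depends on the directions in which its noise is applied. Applying it coordinate by coordinate costs a factor $n$ on a generic ridge. Applying it along the sampled score keeps the cost nearly linear in $n$, in the sense of Corollary 4.2, for every analytic singularity.

The results have several limitations. The dimension is fixed, and the constants depend on the model. The analysis concerns the stationary phase, and we do not bound the one-off cost of obtaining a starting point or the seeds. In the singular case we bound the information retained by the process, but we do not identify its metastable regions. We do not know whether $\log\log n$ can be replaced by a constant. Finally, Theorem 3.3 concerns the standard control variates. It does not exclude gains from control variates built on a known identifiable reparameterization.

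## Appendix A. Estimates on the potential

Put
$$z(x)=1+\sqrt n\,|\Phi(x)|,\qquad\|w\|_x=\sqrt n\,|D\Phi(x)w|+z(x)|w| .$$
We subtract the constant $\sum_j\ell_*(Y_j)$ from $U$.

**Lemma A.1.** *Suppose Assumption 2.1 holds. For every $\varepsilon>0$ there are $c,C>0$ such that, for each $n\ge2$, with probability at least $1-\varepsilon/2$, we have $\sum_{j\ge1}(1+\bar a(Y_j))^3\le Cn$ and*
$$cz^2-C\le U\le Cz^2,\qquad|\nabla U(x)\cdot w|\le Cz(x)\|w\|_x,\tag{A.1}$$
$$\sum_{j=0}^n(1+|S_j(x)|)\sup_{w\ne0}\frac{(S_j(x)\cdot w)^2}{\|w\|_x^2}\le C,\qquad\pi(z^2)\le C\log n .\tag{A.2}$$

*Proof.* Let $\nu_n=n^{-1/2}\sum_{j\ge1}(a(\cdot,Y_j)-\mathbb E\,a(\cdot,Y_1))$. Its Sobolev norm in $W^{d+2,2}(\Theta)$ has bounded second moment. By Sobolev embedding and Markov's inequality, with the stated probability both $\|\nu_n\|_{C^1}\le C$ and $\sum_{j\ge1}(1+\bar a(Y_j))^3\le Cn$. Now
$$U=\ell_0+n\,\Phi^\top H\Phi+\sqrt n\,\Phi\cdot\nu_n .$$
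This formula and its derivative give (A.1).

For $j\ge1$ we have $|S_j|\le C\bar a(Y_j)$ and $|S_j\cdot w|\le Cn^{-1/2}\bar a(Y_j)\|w\|_x$. Also $|S_0\cdot w|\le C|w|$. This proves the first part of (A.2).

Near a point of $\mathcal M$ there is a set of volume at least $cn^{-d/2}$ on which $z\le C$. Hence $\int e^{-U}\ge cn^{-d/2}$, and so $\pi(e^{cz^2})\le Cn^{d/2}$. Jensen's inequality gives the second part. ∎

In Appendices C–E we work on this event. Constants $c,C$ may depend on the model, $\varepsilon$ and $A$, but not on $n$ or $T$. By (A.2), Proposition 3.1 implies
$$\Big|\sum_b\int R_Tf_b\operatorname{div}_\pi\psi_b\,d\pi\Big|^2\le\frac{C\log J}{T}\int\Big[\max_b|\nabla\psi_b|^2+\max_b\|\psi_b(x)\|_x^2\Big]d\pi .\tag{A.3}$$

## Appendix B. The resolvent of the velocity-jump process

### B.1. Technical results and proof of Proposition 2.1

A jump (2.1) increases $|v|^2$ by at most $\xi^2$. The generator therefore maps $1+|v|^2$ to a function bounded above by $C_n(1+|v|^2)$. The jump rate is bounded when $|v|$ is bounded. Hence the process is non-explosive.

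Write the generator as $\mathcal L=\mathcal D+\mathcal J$, where $\mathcal D$ is the derivative along the billiard flow and $\mathcal J$ is the jump part. Put $u_j=S_j\cdot v+\xi$. Let $\mathfrak m$ be the finite measure on jumps that equals $\mu(dx,dv)\gamma(dv')$ on refreshments and $(u_j)_+\mu(dx,dv)\gamma_1(d\xi)$ on jumps of type $j$. Let $F^+$ denote the value of $F$ after the jump. Then
$$\int G\,\mathcal JF\,d\mu=\int G\,(F^+-F)\,d\mathfrak m .$$

Call $F$ *regular* if it is absolutely continuous along billiard trajectories, and $F$ and $\mathcal DF$ are bounded by a polynomial in $|v|$. The flow preserves $dx\otimes\gamma$. Applying this to $Fe^{-U}$ gives, for regular $F$,
$$\int\mathcal DF\,d\mu=\int(\nabla U\cdot v)F\,d\mu .\tag{B.1}$$
The $j$-th reflection preserves $\gamma\otimes\gamma_1$ and changes the sign of $u_j$. So for any $\chi(x,v,\xi)$ of polynomial growth that is invariant under this reflection,
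$$\int\chi\,(F^+-F)(u_j)_+\,d\mu\,d\gamma_1=-\int\chi Fu_j\,d\mu\,d\gamma_1 .\tag{B.2}$$
Taking $\chi=1$ and summing over $j$ gives
$$\int\mathcal LF\,d\mu=0\qquad\text{for regular }F.\tag{B.3}$$

Let $f$ be bounded and measurable, let $\lambda=1/T$, and let $h=\lambda\int_0^\infty e^{-\lambda t}P_tf\,dt$, where $P_t$ is the transition semigroup. Conditioning on the first jump shows that $h$ is regular and satisfies, at almost every time along each billiard trajectory,
$$\mathcal Lh=\lambda(h-f).\tag{B.4}$$
By (B.3), $\mu(h)=\mu(f)$ for every $\lambda>0$. Uniqueness of Laplace transforms gives $\mu P_t=\mu$ for almost every $t$. The semigroup property extends this to every $t$, which proves Proposition 2.1.

For a $C^1$ function $\varphi$, applying (B.3) to $\varphi(h)$ and using (B.4) gives
$$\int\big[\varphi(h^+)-\varphi(h)-\varphi'(h)(h^+-h)\big]d\mathfrak m=\lambda\int\varphi'(h)(f-h)\,d\mu .\tag{B.5}$$

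### B.2. Proof of Proposition 3.1

Let $h_b$ be the function $h$ associated with $f_b$. Then $h_b\ge0$ and $\sum_bh_b=1$. The velocity average $\bar h_b=\int h_b\,d\gamma$ equals $R_Tf_b$.

*Step 1: dissipation.* Apply (B.5) with $\varphi(s)=(s+\eta)\log(s+\eta)$. By convexity, its right side is at most $\lambda\int(\varphi(f)-\varphi(h))\,d\mu$. On the left use $t\log(t/s)-t+s\ge(\sqrt t-\sqrt s)^2$. Letting $\eta\downarrow0$ and summing over $b$ gives
$$\sum_b\int\Big(\sqrt{h_b^+}-\sqrt{h_b}\Big)^2d\mathfrak m\le\lambda\sum_b\int(f_b\log f_b-h_b\log h_b)\,d\mu\le\lambda\log J .\tag{B.6}$$

*Step 2: a test function linear in the velocity.* Such test functions are standard in hypocoercivity [3, 12]. Drop the index $b$ and put $F=v\cdot\psi(x)$. Since $\psi$ is tangent, $F$ is continuous at wall reflections and hence regular. Multiply (B.4) by $F$ and integrate. Since $f$ does not depend on $v$, the right side gives $\lambda\int Fh\,d\mu$.

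By (B.1), the flow contributes
$$\int h\,\big[(\nabla U\cdot v)F-v^\top\nabla\psi\,v\big]d\mu .$$
Refreshment contributes $-\int Fh\,d\mu$.

For jumps of type $j$, write $F=\chi_j+(S_j\cdot\psi)\xi$ with $\chi_j=(v,\xi)\cdot(\psi,-S_j\cdot\psi)$. The vector $(\psi,-S_j\cdot\psi)$ is orthogonal to $(S_j,1)$, so $\chi_j$ is invariant under the reflection. Moreover, $\int\chi_ju_j\,d\gamma_1=(S_j\cdot v)F-S_j\cdot\psi$. By (B.2), these jumps contribute
$$\int h\,\big[S_j\cdot\psi-(S_j\cdot v)F\big]d\mu+\int(S_j\cdot\psi)\,\xi\,(h^+-h)(u_j)_+\,d\mu\,d\gamma_1 .$$

On summing over $j$, the terms $(\nabla U\cdot v)F$ cancel. Since $\int v^\top\nabla\psi\,v\,d\gamma=\operatorname{div}\psi$ and $\int F\,d\gamma=0$, we obtain
$$\int\bar h\operatorname{div}_\pi\psi\,d\pi=\int W\,(h^+-h)\,d\mathfrak m .\tag{B.7}$$
Here $W=v^\top\nabla\psi\,v+(1+\lambda)\,v\cdot\psi$ on refreshments, and $W=(S_j\cdot\psi)\xi$ on jumps of type $j$.

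*Step 3: conclusion.* We have $\sum_b(\sqrt{h_b^+}+\sqrt{h_b})^2\le4$. Cauchy–Schwarz, (B.6) and (B.7) therefore give
$$\Big|\sum_b\int\bar h_b\operatorname{div}_\pi\psi_b\,d\pi\Big|^2\le4\lambda\log J\int\max_bW_b^2\,d\mathfrak m .$$
The result follows from $\lambda\le1$ and $\int\xi^2(u_j)_+\,d\gamma\,d\gamma_1\le C(1+|S_j|)$. ∎

## Appendix C. Proofs for a smooth ridge

### C.1. Technical results

Under Assumption 3.1, every point of $\mathcal M$ is the centre of a smooth chart $F(s,y)$, defined near the closure of $Q=(-1,1)^p\times(-1,1)^{d-p}$, in which
$$c|y|\le|\Phi\circ F|\le C|y|,\qquad|\partial_s(\Phi\circ F)|\le C|y| .$$
Finitely many such charts cover $\mathcal M$, and $|\Phi|\ge c$ on the rest of $\Theta$. Points of $\mathcal M^\circ$ have *interior* charts, meaning charts contained in $\operatorname{int}\Theta$. Put $q_0=n^{(d-p)/2}$. By (A.1), $\int e^{-U}$ is of order $1/q_0$, and the posterior density satisfies
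$$c\,q_0e^{-Cn|\Phi|^2}\le\pi\le C\,q_0e^{-cn|\Phi|^2}.\tag{C.1}$$
Integrating (C.1) in the charts gives three facts for large $n$.

(a) A fixed open set meeting $\mathcal M^\circ$ has mass bounded below.

(b) A fixed closed set $D$ has $\pi(D)\le C\operatorname{vol}_p(\mathcal M\cap D)+o(1)$, with $C$ independent of $D$. This follows by rescaling $y$ by $\sqrt n$ and applying the reverse Fatou lemma.

(c) A ball of radius $\delta\ge1/n$ has mass at most $C\delta^p$.

We also use Bogovskiĭ's theorem [21]. On a cube, every mean-zero $g\in L^2$ is the divergence of a field $w\in W_0^{1,2}$ with $\|\nabla w\|_2\le C\|g\|_2$. By scaling, $C$ depends only on the dimension. By density, every $u\in L^2$ with mean $\bar u$ admits a smooth compactly supported $w$ with
$$\int u\operatorname{div}w\ge\tfrac12\|u-\bar u\|_2^2,\qquad\|\nabla w\|_2\le C\|u-\bar u\|_2 .\tag{C.2}$$

### C.2. Proof of Theorem 3.2

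Let $0\le f\le1$, $u=R_Tf$ and $\delta=T^{-1/2}$. Fix an interior chart, and regard $u$ and $z$ as functions on $Q$. Let $q=(\pi\circ F)|\det DF|$. By (A.1),
$$|\partial_s\log q|\le Cz^2,\qquad|\partial_y\log q|\le C\sqrt n\,z .$$
For $w=(w_s,w_y)\in C_c^1(Q;\mathbb R^d)$, apply (A.3) with $f_1=f$, $f_2=1-f$, $\psi_1=(DF\,w)\circ F^{-1}$ and $\psi_2=0$. This gives
$$\Big|\int_Qu\operatorname{div}(qw)\Big|\le C\delta\Big(\int_Q\big[|\nabla w|^2+n|w_y|^2+z^2|w|^2\big]q\Big)^{1/2}.\tag{C.3}$$

*Step 1: across the ridge.* Fix $R\ge1$. For large $n$ choose $r\in[R/\sqrt n,2R/\sqrt n]$ with $1/r$ an integer. Tile $(-1,1)^p$ by cubes $D_i$ of side $2r$, and put $Q_i=D_i\times(-r,r)^{d-p}$. On these cubes $q/q_0$ is bounded above and below and $|\nabla\log q|\le C_R\sqrt n$, with constants depending on $R$.

Let $u_i$ be the mean of $u$ on $Q_i$, and let $w_i$ be given by (C.2) on $Q_i$. Poincaré's inequality gives $n\|w_i\|_2^2\le C_R\|\nabla w_i\|_2^2$. Taking $w=q_0\sum_iw_i/q$ in (C.3) therefore yields
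$$q_0\sum_i\int_{Q_i}(u-u_i)^2\le C_R\delta^2 .$$
Set $\tilde u(s)=u_i$ for $s\in D_i$. By (C.1), the part of $Q$ outside the cubes has mass at most $Ce^{-cR^2}$. Hence
$$\int_Q(u-\tilde u)^2q\le C_R\delta^2+Ce^{-cR^2}=:\eta^2 .\tag{C.4}$$

*Step 2: along the ridge.* This step is unnecessary when $p=0$. Fix a smooth cutoff $\chi(y)\in[0,1]$, compactly supported in $(-1,1)^{d-p}$ and equal to one near $0$. The function $\bar q(s)=\int\chi q\,dy$ satisfies $c\le\bar q\le C$ and $|\nabla\bar q|\le C$.

For a smooth compactly supported field $\omega$ on $(-1,1)^p$, put $w=(\chi\omega/\bar q,\,0)$. Then
$$\int\operatorname{div}(qw)\,dy=\operatorname{div}\omega,\qquad|\operatorname{div}(qw)|\le Cq\,(|\nabla\omega|+z^2|\omega|).$$
By (C.1), $\int z^4q\,dy\le C$. Combining (C.3), (C.4) and Poincaré's inequality gives
$$\Big|\int\tilde u\operatorname{div}\omega\,ds\Big|=\Big|\int_Q\tilde u\operatorname{div}(qw)\Big|\le C(\delta+\eta)\|\nabla\omega\|_2 .$$
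Apply (C.2) to $\tilde u$ and use (C.4) again. There is a constant $u_Q$ such that
$$\int_Q(u-u_Q)^2q\le C(\delta+\eta)^2,\tag{C.5}$$
where $C$ does not depend on $R$.

*Step 3: gluing.* Let $\varepsilon'>0$. Since $\mathcal M^\circ$ is connected, we can choose finitely many interior charts that cover all but $p$-volume $\varepsilon'$ of $\mathcal M$ and are linked by overlaps meeting $\mathcal M^\circ$. By (a) and (C.5), their constants $u_Q$ differ by at most $C_{\varepsilon'}(\delta+\eta)$. By (b),
$$\operatorname{Var}_\pi(u)\le C_{\varepsilon'}(\delta+\eta)^2+C\varepsilon'+o(1),$$
uniformly in $f$. Choose $\varepsilon'$ small, then $R$ large, then $T$ large. Since $\pi(u)=\pi(f)$, we obtain $\Delta_n(T)\le\varepsilon$ for large $n$. ∎

## Appendix D. Proof of Theorem 3.3

We begin with two observations that apply to any stationary process.

First, let $g\in[0,1]$ be a fixed smooth function, equal to one near a point of $\mathcal M^\circ$ and zero near another. By fact (a), $\pi(g^2)\ge\operatorname{Var}_\pi(g)\ge c$. Hence
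$$\Delta_n(T)\ge\operatorname{Cov}_\pi(g,R_Tg)\ge c-\int g\,(g-R_Tg)\,d\pi .\tag{D.1}$$

Second, let $\delta\ge1/n$, and consider the union of the cells within distance $\delta$ of a seed. By fact (c), its posterior mass is at most $CN\delta^p$. Therefore
$$e_n(N,T)\ge\mathbf P(|X_\tau-X_0|\le\delta)-CN\delta^p .\tag{D.2}$$

*Proof of (i).* Since $\mathbf E|V_t|^2=d$, we have $\mathbf E|X_\tau-X_0|^2\le2dT^2$. The integral in (D.1) equals $\frac12\mathbf E(g(X_\tau)-g(X_0))^2$, which is at most $CT^2$. In (D.2) take $\delta=2\sqrt d\,(T+1/n)$ and use Chebyshev's inequality.

The mean rate of gradient-driven events is at least $c\,\pi(|\nabla U|)=c\int|\nabla\pi|\,dx$. In an interior chart, consider the lines in the direction $y_1$ whose other normal coordinates are at most $n^{-1/2}$ in size. By (C.1), the density varies by at least $cq_0$ along each of them. Thus $\int|\nabla\pi|\,dx\ge cq_0n^{-(d-p-1)/2}=c\sqrt n$.

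*Proof of (ii).* Put $\Lambda_i(x)=\sum_{j=0}^n|(S_j(x)-\zeta_j)_i|$, and let $\Lambda_i^-\le\Lambda_i$ omit the term $j=0$. By Lemma A.1, $\Lambda_i^-$ is $Cn$-Lipschitz. By (3.2) and the law of large numbers, with probability tending to one,
$$\Lambda_i^-(x^r)+\Lambda_i^-(x^s)\ge\sum_{j\ge1}\big|(S_j(x^r)-S_j(x^s))_i\big|\ge4cn\qquad(r\ne s).$$
So for each of the $d$ coordinates, at most one of the $d+1$ points has $\Lambda_i^-<2cn$. Some $x^r$ is therefore the centre of a ball $O\subset\operatorname{int}\Theta$ of fixed radius on which $\Lambda_i\ge cn$ for all $i$. By fact (a), the mean event rate $\frac12\sum_i\pi(\Lambda_i)$ is at least $cn$.

Now let $\mu$ be the product of $\pi$ and the uniform law on $\{-1,1\}^d$, and let $\mathsf F_i$ flip $v_i$. Since $\lambda_i-\lambda_i\circ\mathsf F_i=v_i\partial_iU$, identities (B.3)–(B.5) hold for Zig-Zag with the same proofs. Let $g$ be smooth and supported in $O$, and let $h$ solve (B.4) with $f=g$. Taking $\varphi(s)=s^2/2$ in (B.5) gives
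$$\mathcal E:=\frac14\sum_i\int\Lambda_i\,(h\circ\mathsf F_i-h)^2d\mu=\lambda\int h(g-h)\,d\mu\le\lambda\int g(g-h)\,d\mu .$$
Applying (B.3) to $gh$ gives
$$\lambda\int g(g-h)\,d\mu=\frac12\sum_i\int(h-h\circ\mathsf F_i)\,v_i\partial_ig\,d\mu\le\mathcal E^{1/2}\Big(\sum_i\int_O\frac{(\partial_ig)^2}{\Lambda_i}\,d\pi\Big)^{1/2}.$$
Combining the two displays,
$$\int g\,(g-R_Tg)\,d\pi\le\frac{CT}{n}\int|\nabla g|^2d\pi .\tag{D.3}$$
Choose $g$ as in (D.1) and supported in $O$. This proves the bound on $\Delta_n$.

Finally, let $\delta=C_1((T+1)/n)^{1/2}$ with $C_1$ large. We may assume $\delta\le1$, since otherwise the claimed bound on $e_n$ is trivial. Choose smooth $\theta_l\ge0$ with $\sum_l\theta_l^2=1$, supports of diameter at most $\delta$, and $\sum_l|\nabla\theta_l|^2\le C\delta^{-2}$. Applying (D.3) to each $g_l=g\theta_l$ gives
$$\mathbf P(|X_\tau-X_0|\le\delta)\ge\sum_l\mathbf E\,g_l(X_0)g_l(X_\tau)\ge\pi(g^2)-\frac{CT}{n\delta^2}\ge c .$$
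Now apply (D.2). ∎

## Appendix E. Proofs for arbitrary singularities

### E.1. Technical results from subanalytic geometry

The following theorem is due to Parusiński [23], building on Mostowski [20]. For its formulation through vector fields, see [22, Proposition 1.5].

**Theorem E.1** (Lipschitz stratification). *Let $\Sigma$ be a compact subanalytic set of dimension $d$ in a Euclidean space. There are compact subanalytic sets $\emptyset=\Sigma^{-1}\subseteq\Sigma^0\subseteq\dots\subseteq\Sigma^d=\Sigma$ and a constant $C$ with the following properties. Each $\Sigma^i\setminus\Sigma^{i-1}$ is empty or a smooth manifold of dimension $i$. Call a vector field on a subset of $\Sigma$ stratified if it is tangent to these manifolds. If $\Sigma^{i-1}\subseteq W\subseteq\Sigma^i$, then every stratified field on $W$ with supremum and Lipschitz constant at most $\Lambda$ extends to a stratified field on $\Sigma^i$ with Lipschitz constant at most $C\Lambda$.*

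We also use the standard covering bound for tame sets [25, Chapters 3–5]. Consider a fixed compact subanalytic set of dimension at most $i$. Its intersection with any ball of radius $t$ is covered by $C(t/s)^i$ balls of radius $s\le t$, where $C$ depends only on the set.

Apply Theorem E.1 to
$$\Sigma=(\Theta\times\{0\})\cup\{(x,\Phi(x)):x\in\Theta\}\subset\mathbb R^{d+k}.$$
For $x\in\Theta$ and $1\le i\le d+1$, define
$$r_i(x)=\min\big\{1,\operatorname{dist}\big((x,0),\Sigma^{i-1}\big)\big\}.$$
These functions are $1$-Lipschitz and satisfy $r_1\ge\dots\ge r_d\ge r_{d+1}=0$. They do not depend on $n$.

**Lemma E.2.** *Let $y\in\Theta$, and let $j\le d$ satisfy $r_j(y)>0$. There are a subspace $E\subseteq\mathbb R^d$ of dimension at least $j$ and a linear map $w\mapsto\Psi_w$ from $E$ to tangent fields on $\Theta$ such that*
$$\Psi_w(y)=w,\qquad\operatorname{Lip}(\Psi_w)\le\frac{C|w|}{r_j(y)},\qquad|D\Phi\,\Psi_w|\le\frac{C|w|}{r_j(y)}\,|\Phi|\ \text{ on }\Theta .$$
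*The constant $C$ depends only on $\Phi$.*

*Proof.* First let $\tilde\Psi$ be any $\Lambda$-Lipschitz stratified field on $\Sigma$. For almost every $x\in\Theta$, the points $(x,0)$ and $(x,\Phi(x))$ are distinct and lie outside $\Sigma^{d-1}$. The tangent spaces there are $\mathbb R^d\times\{0\}$ and the graph of $D\Phi(x)$. Hence, for some vectors $\Psi(x)$ and $w'$,
$$\tilde\Psi(x,0)=(\Psi(x),0),\qquad\tilde\Psi(x,\Phi(x))=(w',D\Phi(x)w').$$
The Lipschitz bound shows that $|w'-\Psi(x)|$ and $|D\Phi(x)w'|$ are both at most $\Lambda|\Phi(x)|$. Therefore
$$|D\Phi\,\Psi|\le C\Lambda|\Phi| .\tag{E.1}$$
By continuity, (E.1) and the identity $\tilde\Psi(x,0)=(\Psi(x),0)$ hold on all of $\Theta$. At a point with $x_i=\pm1$, the coordinate $x_i$ is extremal on $\Sigma$. Its derivative along the stratum through that point vanishes, so $\Psi$ is tangent.

Now fix a small $\kappa\in(0,1/2]$ and abbreviate $r_i=r_i(y)$. Let $i\ge j$ be the first index with $r_{i+1}\le\kappa r_i$. Then $i\le d$ and $r_i\ge\kappa^dr_j$. There is a point $y'\in\Sigma^i$ within distance $\kappa r_i$ of $(y,0)$. Its distance from $\Sigma^{i-1}$ is at least $r_i/2$.

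Take an orthonormal basis of the $i$-dimensional tangent space at $y'$. For each basis vector $e$, consider the field equal to $e$ at $y'$ and zero on $\Sigma^{i-1}$. Extend it successively to $\Sigma^i,\dots,\Sigma^d$ by Theorem E.1, and then extend linearly in $e$. This gives stratified fields $\tilde\Psi^e$ with
$$\tilde\Psi^e(y')=e,\qquad\operatorname{Lip}(\tilde\Psi^e)\le C_2|e|/r_i ,$$
where $C_2$ does not depend on $\kappa$.

Choose $\kappa\le1/(2C_2)$. Then $|\tilde\Psi^e(y,0)-e|\le|e|/2$. So $e\mapsto\Psi^e(y)$ is injective, and its inverse has norm at most $2$. Let $E$ be its image, and put $\Psi_w=\Psi^e$ for $w=\Psi^e(y)$. The last claim follows from (E.1). ∎

**Lemma E.3.** *If $1\ge s_1\ge\dots\ge s_d\ge\rho_0$, the set $\{x\in\Theta:r_i(x)\le s_i\text{ for all }i\le d\}$ meets at most $Cs_1\cdots s_d/\rho_0^d$ grid cells.*

*Proof.* We show by induction that the first $i$ constraints define a set covered by $Cs_1\cdots s_i/s_i^i$ balls of radius $s_i$. This holds for $i=0$ with $s_0=1$. It also holds at step $i+1$ if $s_{i+1}=1$.

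Otherwise the next constraint places $(x,0)$ within distance $s_{i+1}$ of $\Sigma^i$. By the covering bound, the points of one ball of radius $s_i$ that satisfy it are covered by $C(s_i/s_{i+1})^i$ balls of radius $s_{i+1}$. This completes the induction. Finally, a ball of radius $s_d$ meets at most $C(s_d/\rho_0)^d$ cells. ∎

### E.2. Proof of Theorem 4.1

Put $L=\log n$, $X=X_0$ and $\beta=[X_\tau]$. Let $f_b$ be the indicator of the cell $b$. The number $J$ of cells meeting $\Theta$ satisfies $\log J\le CL$, and
$$\mathbf P(X\in dx,\ \beta=b)=R_Tf_b(x)\,\pi(dx).\tag{E.2}$$
Let $Z\sim\gamma$ be independent of $(X,\beta)$, and put $X^\rho=X+\rho Z$. Write $\mathsf H$ for Shannon entropy and $\mathsf h$ for differential entropy. Define
$$\Gamma=\sum_{i=1}^d\mathbf E\log\max\{r_i(X),\rho_0\}.$$

*Step 1: the unconditional entropy.* Round each $\max\{r_i(X),\rho_0\}$ up to a power of two. The resulting vector takes at most $(CL)^d$ values. Conditioning on it and using Lemma E.3 gives
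$$\mathsf H([X])\le\Gamma-d\log\rho_0+C\log L .$$
Given $[X]$, the covariance of $X^{\rho_0}$ is at most $C\rho_0^2$ times the identity. So $\mathsf h(X^{\rho_0}\mid[X])\le d\log\rho_0+C$. Adding the two bounds,
$$\mathsf h(X^{\rho_0})\le\Gamma+C\log L .\tag{E.3}$$

*Step 2: an estimate at each scale.* Fix $\rho\in[\rho_0,1]$. Put $m_b(y)=\mathbf E[Z\mid X^\rho=y,\beta=b]$ and $m^\rho=m_\beta(X^\rho)$. We claim that
$$\mathbf E|m^\rho|^2\le\mathbf E\,\#\{i\le d:r_i(X)<2\rho L^2\}+\frac{C\log L}{L}.\tag{E.4}$$
If $\rho>L^{-2}$, the count equals $d$ and the claim follows from Jensen's inequality. Assume that $\rho\le L^{-2}$.

Tile $\mathbb R^d$ by cubes of side $\rho L$. By averaging over translations, we can choose the tiling so that
$$\mathbf E\big[|Z|^2;\ X\text{ and }X^\rho\text{ lie in different tiles}\big]\le C/L .$$
In each tile $Q$ meeting $\Theta$, fix $y_Q\in Q\cap\Theta$ and let $j_Q=\#\{i:r_i(y_Q)\ge\rho L^2\}$. Let $E_Q$ and $\Psi^Q_w$ be given by Lemma E.2 for $y_Q$ and $j_Q$. If $j_Q=0$ or $Q$ misses $\Theta$, take $E_Q=\{0\}$. For $y\in Q$, let $\Pi_y$ be the orthogonal projection onto $E_Q$. We bound the components of $m^\rho$ orthogonal and parallel to $E_Q$ separately.

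For large $n$, if $X\in Q$ and $r_i(X)\ge2\rho L^2$, then $r_i(y_Q)\ge\rho L^2$. Jensen's inequality and the independence of $X$ and $Z$ now give
$$\mathbf E|(I-\Pi_{X^\rho})m^\rho|^2\le\mathbf E|(I-\Pi_X)Z|^2+\frac CL\le\mathbf E\,\#\{i\le d:r_i(X)<2\rho L^2\}+\frac CL .\tag{E.5}$$

For the parallel component, let $w_b(y)$ be the unit vector in the direction of $\Pi_ym_b(y)$, or zero if that vector vanishes. For $y\in Q$ put $\Psi_{b,y}=\Psi^Q_{w_b(y)}$. Lemma E.2 gives
$$\operatorname{Lip}(\Psi_{b,y})\le\frac{C}{\rho L^2},\qquad|D\Phi\,\Psi_{b,y}|\le\frac{C|\Phi|}{\rho L^2},\qquad|\Psi_{b,y}(x)-w_b(y)|\le\frac CL\Big(1+\frac{|x-y|}{\rho}\Big).$$
Let $\phi_\rho$ be the density of $\rho Z$, and define
$$\psi_b(x)=\rho\int\Psi_{b,y}(x)\,\phi_\rho(y-x)\,dy .$$
This is a finite sum of smooth functions times Lipschitz tangent fields, so it is Lipschitz and tangent. Differentiating gives, uniformly in $b$ and for almost every $x$,
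$$\nabla\psi_b(x)=\mathbf E\big[w_b(x+\rho Z)Z^\top\big]+O(1/L).\tag{E.6}$$
In particular, $|\nabla\psi_b|\le C$. Also $|\psi_b|\le C\rho\le CL^{-2}$ and $|D\Phi\,\psi_b|\le CL^{-2}|\Phi|$. Hence $\|\psi_b(x)\|_x\le CL^{-2}z(x)$, and (A.1) and (A.2) give
$$\int\max_b|\nabla U\cdot\psi_b|\,d\pi\le CL^{-2}\pi(z^2)\le C/L,\qquad\int\max_b\|\psi_b(x)\|_x^2\,d\pi\le C .$$
Take the trace in (E.6), and use (E.2) and (A.3). Since $T\ge L^3$,
$$\mathbf E|\Pi_{X^\rho}m^\rho|=\mathbf E\big[w_\beta(X^\rho)\cdot Z\big]\le\Big|\sum_b\int R_Tf_b\operatorname{div}_\pi\psi_b\,d\pi\Big|+\frac CL\le C\sqrt{\frac LT}+\frac CL\le\frac CL .$$

For $t\ge0$ we have $t^2\le t\log L+t^2e^t/L$. The function $t^2e^t$ is convex and increasing, and $\mathbf E|Z|^2e^{|Z|}<\infty$. Jensen's inequality therefore gives $\mathbf E|\Pi_{X^\rho}m^\rho|^2\le C(\log L)/L$. Together with (E.5), this proves (E.4).

*Step 3: integration over scales.* Given $\beta=b$, the gradient of the log-density of $X^\rho$ is $-m_b/\rho$. De Bruijn's identity [11] thus reads
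$$\frac{d}{d\rho}\,\mathsf h(X^\rho\mid\beta)=\frac{\mathbf E|m^\rho|^2}{\rho}.$$
We have $\mathsf h(X^1\mid\beta)\ge\mathsf h(Z)\ge0$. For $r\in[0,1]$,
$$\int_{\rho_0}^1\mathbf 1\{r<2\rho L^2\}\,\frac{d\rho}{\rho}\le\log\frac{2L^2}{\max\{r,\rho_0\}} .$$
Integrating (E.4) and using $\log(1/\rho_0)=AL$ gives
$$\mathsf h(X^{\rho_0}\mid\beta)\ge\Gamma-C\log L .$$
With (E.3), this yields $I(X^{\rho_0};\beta)\le C\log L$.

Finally,
$$I_n(T)=I([X];\beta)\le I(X^{\rho_0};\beta)+\mathsf H([X]\mid X^{\rho_0}).$$
The last term is bounded, because the integer offset between the cells of $X$ and $X^{\rho_0}$ has bounded second moment. ∎

### E.3. Proof of Corollary 4.2

We use the soft covering argument of information theory [15]. Initializing a slowly mixing chain from a few stationary samples is studied in [17]. Approximate stationarity as a substitute for mixing is studied in [5].

Let $\kappa(b,b')=\mathsf p_T(b'\mid b)/\mathsf p(b')$. Under the joint law of $([X_0],[X_\tau])$, the mean of $\log\kappa$ is $I_n(T)$. The mean of its negative part is at most one, since $t\log(1/t)\le1$. For $N\ge2$, Markov's inequality gives
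$$\mathbf P\big(\kappa>\sqrt N\big)\le\frac{2(I_n(T)+1)}{\log N}.$$
By definition,
$$e_n(N,T)=\frac12\sum_{b'}\mathsf p(b')\,\mathbf E\Big|\frac1N\sum_{i=1}^N\kappa(b_i,b')-1\Big| ,$$
and each $\kappa(b_i,b')$ has mean one. Split $\kappa$ according to whether it exceeds $\sqrt N$. The average of the truncated terms has variance at most $N^{-1/2}$. The remaining terms contribute at most $\mathbf P(\kappa>\sqrt N)$. Thus
$$e_n(N,T)\le N^{-1/4}+\frac{2(I_n(T)+1)}{\log N}.$$
Take $T=\log^3n$ and $N=\lceil\log^Bn\rceil$. By Theorem 4.1, the right side is at most $2C/B+o(1)$. Choosing $B$ large completes the proof. ∎
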